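# A critical friction angle for duality in limit analysis of nonhomogeneous Mohr–Coulomb bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study limit analysis of a three-dimensional Mohr–Coulomb body, not clamped on its whole boundary, whose friction angle varies in space and does not exceed $\phi_{\max}$. For $L^2$ stresses and $H^1$ velocities, we prove that the static and kinematic limit loads agree for all friction fields and all loads if and only if $\sin\phi_{\max}<3/5$, that is, below about $36.87^\circ$. The inf-sup condition on convex cones holds for all these fields in exactly the same range. Next to a clamped part of the boundary, if there is one, we impose a separate bound on the angle, equal to $28^\circ$ for a $C^1$ support. At the critical angle we construct a smooth volume force with a finite static and an infinite kinematic limit load. The friction field in this example is smooth except at one point, near which it takes arbitrarily small values. For $L^p$ stresses with $p>2$ and a tension cut-off, the threshold is $3/(4p-3)$.

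## 1. Introduction

We study the duality problem of limit analysis,

$$
\lambda^*:=\sup_{\sigma\in P}\ \inf_{\substack{v\in Y\\ L(v)=1}}a(\sigma,v)\ \overset{?}{=}\ \inf_{\substack{v\in Y\\ L(v)=1}}\ \sup_{\sigma\in P}a(\sigma,v)=:\zeta^*,\qquad a(\sigma,v):=\int_\Omega\sigma:\varepsilon(v)\,dx. \tag{1.1}
$$

Here $P$ is the set of plastically admissible stresses, $Y$ is a Sobolev space of velocities and $L$ is the load. Equilibrated stresses give lower bounds of $\lambda^*$, and collapse mechanisms give upper bounds of $\zeta^*$. The two kinds of bounds can approach each other only if $\lambda^*=\zeta^*$.

For the von Mises criterion the equality is classical [3, 14]. For frictional materials, Haslinger, Sysala and Repin [9] obtained it from an *inf-sup condition on convex cones*. Sysala, Haslinger, Reddy and Repin [12] developed an abstract theory on this basis and pointed out that the general problem remains unsolved. When the cone condition is deduced from the Babuška–Brezzi condition by perturbation, the friction has to be small relative to a constant of the domain. This leaves two questions. For which friction angles does the condition hold? And is it only a tool of the proof, or can the equality (1.1) fail for a cohesive soil under a smooth load? For masonry without tensile strength, sensitivity to the function spaces is known [10].

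We answer both questions for bodies with a variable friction angle, subject to a separate bound on the angle at the clamped boundary. In the $L^2$–$H^1$ setting of [9, 12], the inf-sup condition and the equality (1.1) hold throughout this class precisely when the maximal angle is below $\arcsin(3/5)$. From this angle on, the gap can be infinite. A consequence of the construction is that bounded stresses and Lipschitz velocities can leave a gap even when the friction angle is everywhere arbitrarily small.

The positive result rests on known integral inequalities. For $p=2$ it is Tartar's inequality [13], whose relation to estimates for cone-valued fields is studied in [8]. For $p>2$ we use an integrand from the proof of Pucci's conjecture by Chen, Trudinger and Wang [2].

The main new part is the counterexample. As in Zhikov's examples of the Lavrentiev phenomenon [15], it uses a singular pair of fields with a nonzero flux through a point. The radial cavity-expansion solution cannot serve, because dilatancy gives its flux the wrong sign. We twist this solution inside a thin cusp and obtain a mechanism that transports work but no volume. The mechanism has the kinematics of an ideal fibre-reinforced material [11]. We realize it in an isotropic body by thin layers of low friction, using corrugations in the spirit of [7].

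Section 2 states the results, and Section 3 proves duality below the critical angle. The singular fields are constructed in Section 4 and the friction field in Section 5. Section 6 collects consequences for numerical limit analysis.

## 2. The primal and dual problems and the main results

Let $\mathbb S$ be the space of symmetric $3\times3$ matrices. We write $\sigma=\sigma^HI+\sigma^D$ with $\sigma^H=\frac13\operatorname{tr}\sigma$. The extreme eigenvalues are $\sigma_{\max}$ and $\sigma_{\min}$, and $\odot$ is the symmetrized tensor product. We assume the following.

- **(A1)** $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain. The clamped part $\Gamma_0\subset\partial\Omega$ is relatively open, possibly empty, and $\overline{\Gamma_0}\ne\partial\Omega$.
- **(A2)** $1<p<\infty$, $q=p/(p-1)$, $X=L^p(\Omega;\mathbb S)$, and $Y=\{v\in W^{1,q}(\Omega;\mathbb R^3)\mid v=0\text{ on }\Gamma_0\}$ with the full Sobolev norm.
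- **(A3)** The cohesion $c>0$ and the tension cut-off $\sigma_t\in(0,+\infty]$ are constants. A *friction field* is a measurable function $\phi:\Omega\to(0,\phi_{\max}]$, where $\phi_{\max}<\pi/2$.

The set $P$ consists of all $\sigma\in X$ such that

$$
\sigma_{\max}-\sigma_{\min}+(\sigma_{\max}+\sigma_{\min})\sin\phi\le 2c\cos\phi,\qquad \sigma_{\max}\le\sigma_t\qquad\text{a.e. in }\Omega. \tag{2.1}
$$

The choice $\sigma_t=+\infty$ gives the plain Mohr–Coulomb criterion. For $L\in Y^*\setminus\{0\}$, let $\Lambda_\lambda=\{\sigma\in X\mid a(\sigma,\cdot)=\lambda L\}$ and $\mathcal J(v)=\sup_{\sigma\in P}a(\sigma,v)$. As in [12, Section 2],

$$
\lambda^*=\sup\{\lambda\ge0\mid P\cap\Lambda_\lambda\neq\emptyset\},\qquad \zeta^*=\sup\{\lambda\ge0\mid \lambda L\le\mathcal J\text{ on }Y\}. \tag{2.2}
$$

Define the convex cone

$$
K_\phi:=\{\tau\in\mathbb S\mid 0\le\tau_{\max}\le N_\phi\,\tau_{\min}\},\qquad N_\phi:=\frac{1+\sin\phi}{1-\sin\phi}.
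$$

The first inequality in (2.1) means that $c\cot\phi\,I-\sigma\in K_\phi$. Thus the recession cone of $P$ is $P_C=\{\sigma\in X\mid-\sigma\in K_\phi\text{ a.e.}\}$. The inf-sup condition of [9, 12] reads

$$
\inf_{\sigma\in P_C\setminus\{0\}}\ \sup_{v\in Y\setminus\{0\}}\frac{a(\sigma,v)}{\|\sigma\|_X\|v\|_Y}>0. \tag{2.3}
$$

For $p>3/2$, define the *critical angle* $\phi_p\in(0,\pi/2)$ by

$$
\sin\phi_p=\frac{3}{4p-3},\qquad\text{equivalently}\qquad N_{\phi_p}=\frac{2p}{2p-3}=\frac{2q}{3-q}.
$$

**Theorem 2.1.** *Let (A1)–(A3) hold with $p\ge2$. If $p>2$, assume that $\sigma_t<+\infty$. There is an angle $\phi_\Gamma=\phi_\Gamma(\Omega,p)>0$ with the following property. Let $\mathcal F$ be the set of friction fields $\phi\le\phi_{\max}$ that satisfy $\phi\le\phi_\Gamma$ in some neighbourhood of $\overline{\Gamma_0}$. Then the following statements are equivalent:*

1. *$\phi_{\max}<\phi_p$;*
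2. *the condition (2.3) holds for every $\phi\in\mathcal F$;*
3. *$\lambda^*=\zeta^*$ for every $\phi\in\mathcal F$ and every $L\in Y^*\setminus\{0\}$;*
4. *$\lambda^*=\zeta^*$ for every $\phi\in\mathcal F$ and every nonzero volume force in $C_c^\infty(\Omega;\mathbb R^3)$.*

*In this case $P\cap\Lambda_{\lambda^*}\ne\emptyset$ whenever $\lambda^*<+\infty$. If $p=2$ and $\partial\Omega$ is of class $C^1$ near $\overline{\Gamma_0}$, one can take $\phi_\Gamma=28^\circ$.*

For $\Gamma_0=\emptyset$ the restriction involving $\phi_\Gamma$ is void. The implication 4 ⇒ 1 follows from the next result.

**Theorem 2.2.** *Let (A1) and (A2) hold with $p>3/2$. Let $c>0$, $\sigma_t\in(0,+\infty]$, $x_0\in\Omega$ and $\epsilon>0$. There exist a friction field $\phi$, smooth outside $x_0$, with*

$$
0<\phi\le\phi_p\ \text{ in }\Omega,\qquad \phi\le\epsilon\ \text{ outside }B_\epsilon(x_0),
$$

*and a nonzero $F\in C_c^\infty(\Omega;\mathbb R^3)$ such that the load $L(v)=\int_\Omega F\cdot v\,dx$ satisfies*

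$$
0<\lambda^*<+\infty=\zeta^*.
$$

*For the same body and load, the static limit load is infinite if $p$ is replaced by any exponent in $(1,p)$.*

## 3. Duality below the critical angle

We shall use the inequality

$$
|\tau^D|\le\kappa(\phi)\,\tau^H\quad\forall\tau\in K_\phi,\qquad \kappa(\phi):=\frac{2\sqrt6\,\sin\phi}{3-\sin\phi}. \tag{3.1}
$$

By convexity, it suffices to check it for eigenvalues in $\{1,N_\phi\}$. Equality holds for $(N_\phi,1,1)$. Since $\kappa(\phi)\cot\phi\le\sqrt6$, we obtain

$$
|\sigma^D|\le\sqrt6\,c+\kappa(\phi)|\sigma^H|\quad\text{a.e., for all }\sigma\in P. \tag{3.2}
$$

The first lemma holds for every angle.

**Lemma 3.1.** *For every compact set $D\subset\Omega$ there is a Lipschitz field $w\in Y$ such that*

$$
\tau:\varepsilon(w)(x)\ge \mathbf 1_D(x)|\tau|\qquad\text{for a.e. }x\in\Omega\text{ and all }\tau\in K_{\phi_{\max}}.
$$

*Proof.* Let $\tilde\Omega$ be the union of $\Omega$ and an open ball centred on $\partial\Omega$ and disjoint from $\overline{\Gamma_0}$. Call a set *good* if the inequality holds for it with a Lipschitz field compactly supported in $\tilde\Omega$. Balls in $\tilde\Omega\setminus\overline\Omega$ are good, with $w=0$. Finite unions of good sets are good.

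Let $B_\varrho(y)$ be good, $R>\varrho$ and $B_R(y)\Subset\tilde\Omega$. Put $r=|x-y|$ and $M=2N_{\phi_{\max}}+1$. Define $w_1=-(r^{-M}-R^{-M})_+e_r$ for $r\ge\varrho$, and extend it linearly to $B_\varrho(y)$. For $\varrho<r<R$, the radial strain is $Mr^{-M-1}$ and the two hoop strains lie in $[-r^{-M-1},0]$. Hence $\tau:\varepsilon(w_1)\ge r^{-M-1}\tau_{\min}$ there. Adding a large multiple of the field belonging to $B_\varrho(y)$ and rescaling, we see that $B_R(y)$ is good.

The points with a good neighbourhood therefore form a nonempty, open and relatively closed subset of the connected set $\tilde\Omega$. Compactness of $D$ completes the proof. ∎

The next lemma is needed only for $p>2$. For $H\in\mathbb S$, let $\mathcal M(H)=\operatorname{tr}H^+-N\operatorname{tr}H^-$ be Pucci's minimal operator. Let $\mathbb T$ be a flat cubic three-dimensional torus.

**Lemma 3.2.** *Let $1<q<2$ and $1<N<2q/(3-q)$. For every smooth $f>0$ on $\mathbb T$ there are $\mu>0$ and $u\in C^2(\mathbb T)$ such that $H=\mu I+\nabla^2u$ satisfies*

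$$
\mathcal M(H)=f,\qquad\|H\|_q\le C(q,N)\|f\|_q.
$$

*Proof.* For each $\mu$ there is a unique constant $k(\mu)$ for which $\mathcal M(\mu I+\nabla^2u)=f+k(\mu)$ has a periodic viscosity solution [4]. The solution is $C^2$ because $\mathcal M$ is concave and uniformly elliptic [1, Chapters 6 and 8]. Evaluation at extremal points of solutions and of their differences shows that $k$ is Lipschitz, $k(0)<0$ and $k(\mu)\ge3\mu-\max f$ for $\mu>0$. Choose $\mu>0$ with $k(\mu)=0$.

For matrices with $\mathcal M(H)\ge0$, put

$$
\Theta(t,H)=t^3-t^2\operatorname{tr}H-\mathbf 1_{\{H_{\max}\le t\}}\det(tI-H),\qquad G(H)=\int_0^\infty t^{q-4}\,\Theta(t,H)\,dt.
$$

Up to sign, $G$ is the function $Q_{3,1,q}$ of [2]. It is homogeneous of degree $q$. If $H$ has eigenvalues $1\ge h_2\ge h_3$, integration gives

$$
G(H)=-\frac1{q(q-1)}-\frac{h_2+h_3}{(q-1)(2-q)}-\frac{h_2h_3}{(2-q)(3-q)}. \tag{3.3}
$$

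Let $t>\mu$ and $V=(t-\mu)|x|^2/2-u$. Minimizing $V-y\cdot x$ shows that $\nabla V$ maps the set $\{H_{\max}\le t\}\subset\mathbb R^3$ onto $\mathbb R^3$. By periodicity and the area formula,

$$
\int_{\mathbb T\cap\{H_{\max}\le t\}}\det(tI-H)\,dx\ge(t-\mu)_+^3|\mathbb T|.
$$

This inequality is trivial for $t\le\mu$. Hence $\int_{\mathbb T}\Theta(t,H)\le|\mathbb T|\,\Theta(t,\mu I)$ for all $t>0$, and

$$
\int_{\mathbb T}G(H)\,dx\le|\mathbb T|\,G(\mu I)<0. \tag{3.4}
$$

Next we show that $G>0$ at every nonzero matrix with $\mathcal M=0$. Normalize as in (3.3) and set $\tilde G=N(q-1)(2-q)(3-q)G$. If $h_2=h\in[0,1]$, then $h_3=-(1+h)/N$. Since $N(3-q)<2q$,

$$
\tilde G>-2(2-q)-2qh+(3-q)(1+h)+(q-1)h(1+h)=(q-1)(1-h)^2\ge0.
$$

If $h_2<0$, then $h_2+h_3=-1/N$ and $h_2h_3\le1/(4N^2)$. In this case $\tilde G>(q-1)\bigl(1-\frac1{4N}\bigr)>0$.

By compactness and homogeneity, there are $C_1,C_2>0$ such that $|H|^q\le C_1G(H)+C_2\mathcal M(H)^q$ on $\{\mathcal M\ge0\}$. Integrate and use (3.4). ∎

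Write $\|\sigma\|_*=\|a(\sigma,\cdot)\|_{Y^*}$, and let $\|\sigma\|_-$ be the norm of $\sigma$ in $W^{1,q}(\Omega;\mathbb S)^*$.

**Lemma 3.3.** *Under the assumptions of Theorem 2.1, there is $\phi_\Gamma$ as stated there such that, for $\phi_{\max}<\phi_p$ and each $\phi\in\mathcal F$,*

$$
\|\sigma\|_p\le C\,(1+\|\sigma\|_*+\|\sigma\|_-)\qquad\forall\sigma\in P. \tag{3.5}
$$

*Proof.* Let $\hat\phi=\min\{\phi_\Gamma,\phi_{\max}\}$ in the neighbourhood of $\overline{\Gamma_0}$ where $\phi\le\phi_\Gamma$, and $\hat\phi=\phi_{\max}$ elsewhere. Define

$$
\mathcal C=\{\tau\in X\mid|\tau^D|\le\kappa(\hat\phi)|\tau^H|\}\ \text{ if }p=2,\qquad \mathcal C=\{\tau\in X\mid\tau\in K_{\hat\phi}\}\ \text{ if }p>2.
$$

For $\sigma\in P$, the $L^\infty$ distance from $-\sigma$ to $\mathcal C$ is bounded independently of $\sigma$. For $p=2$ this follows from (3.2). For $p>2$, (2.1) gives $(\sigma_t+c/\sin\hat\phi)I-\sigma\in K_{\hat\phi}$. It therefore suffices to prove

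$$
\|\tau\|_p\le C(\|\tau\|_*+\|\tau\|_-)\qquad\forall\tau\in\mathcal C. \tag{3.6}
$$

Multiplication by a smooth function $\chi\ge0$ preserves $\mathcal C$. It is bounded for the norm on the right of (3.6), because $a(\chi\tau,v)=a(\tau,\chi v)-\int_\Omega\tau:(\nabla\chi\odot v)$. A partition of unity thus leaves two cases.

*Case 1: $\tau$ vanishes in a fixed neighbourhood of $\overline{\Gamma_0}$.* Extend $\tau$ by zero to a torus $\mathbb T\supset\overline\Omega$. Cutting off test fields near $\overline{\Gamma_0}$ gives

$$
\int_{\mathbb T}\tau:\nabla^2u\le C\|\tau\|_*\|\nabla^2u\|_q\qquad\forall u\in W^{2,q}(\mathbb T).
$$

For $p=2$, solve $\Delta u=\tau^H-\mu$, where $\mu$ is the mean of $\tau^H$. Then $|\mu|\le C\|\tau\|_-$ and $\|(\nabla^2u)^D\|_2^2=\frac23\|\Delta u\|_2^2$. With $s=\sin\phi_{\max}$,

$$
\int_{\mathbb T}\tau:\nabla^2u+\mu^2|\mathbb T|\ge\Bigl(1-\sqrt{\tfrac23}\,\kappa(\phi_{\max})\Bigr)\|\tau^H\|_2^2=\frac{3-5s}{3-s}\|\tau^H\|_2^2. \tag{3.7}
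$$

Since $s<3/5$ and $|\tau|\le C|\tau^H|$, (3.6) follows.

For $p>2$, take $H$ from Lemma 3.2 with $N=N_{\phi_{\max}}$. We have $\tau:H\ge\tau_{\min}\mathcal M(H)$, and $\mu I$ is the mean of $H$. Hence

$$
\int_{\mathbb T}\tau_{\min}f\le C(\|\tau\|_*+\|\tau\|_-)\|f\|_q
$$

for every smooth $f>0$. This proves (3.6).

*Case 2: $\tau$ is supported in a small ball centred on $\overline{\Gamma_0}$.* Apply the Nečas inequality $\|g\|_p\le C(\|\nabla g\|_{W^{-1,p}}+\|g\|_{W^{-1,p}})$, see [5, Chapter III], to $g=\tau^H$. Since $\nabla\tau^H=\operatorname{div}\tau-\operatorname{div}\tau^D$,

$$
\|\tau^H\|_p\le C_\Omega\bigl(\|\tau\|_*+\|\tau\|_-+\kappa(\phi_\Gamma)\|\tau^H\|_p\bigr).
$$

Any $\phi_\Gamma$ with $C_\Omega\kappa(\phi_\Gamma)<1$ gives (3.6).

For $p=2$ and a $C^1$ support we use instead the classical half-space constant, whose proof we recall. Decompose $g\in L^2(\mathbb R^3_+)$ orthogonally as $g=\Delta u+h$. Here $h$ is harmonic and $u$ lies in the closure of $C_c^\infty(\mathbb R^3_+)$ for the norm $\|\nabla^2u\|_2$. The tangential Fourier transform of $h$ has the form $h_0(k)e^{-|k|z}$. Define $w$ by

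$$
\hat w=h_0(k)\,ze^{-|k|z}\,(-ik/|k|,\,1).
$$

Then $\operatorname{div}w=h$, $\|\nabla w\|_2^2=2\|h\|_2^2$ and $\int\nabla^2u:\nabla w=\int h\,\Delta u=0$. Thus $v=\nabla u+w$ has zero trace, $\operatorname{div}v=g$, and

$$
\|\varepsilon(v)^D\|_2^2=\tfrac12\|\nabla v\|_2^2+\tfrac16\|g\|_2^2\le\tfrac76\|g\|_2^2.
$$

Near the centre of the ball, $\Omega$ coincides with an epigraph whose Lipschitz constant $\iota$ is as small as we wish. Apply the construction to $g=\tau^H$ after flattening, transport $v$ back, and multiply by a cut-off equal to one on the ball. This gives $v\in Y$ with $\|v\|_Y\le C\|\tau^H\|_2$ and

$$
a(\tau,v)\ge\bigl(1-\sqrt{7/6}\,\kappa(\phi_\Gamma)-O(\iota)\bigr)\|\tau^H\|_2^2.
$$

The bracket is positive for small $\iota$ if $\sin\phi_\Gamma<3/(1+2\sqrt7)=0.476\ldots$. This holds for $\phi_\Gamma=28^\circ$. ∎

**Proof of Theorem 2.1, implications 1 ⇒ 2 and 1 ⇒ 3.** We claim that

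$$
\|\sigma\|_p\le C(1+\|\sigma\|_*)\qquad\forall\sigma\in P. \tag{3.8}
$$

Otherwise there are $\sigma_n\in P$ with $\|\sigma_n\|_p\ge n(1+\|\sigma_n\|_*)$. A subsequence of $\sigma_n/\|\sigma_n\|_p$ converges weakly to some $\sigma\in P_C$ with $a(\sigma,\cdot)=0$. Lemma 3.1 gives $\sigma=0$. By compactness of the embedding $L^p\subset(W^{1,q})^*$, we get $\|\sigma_n\|_-/\|\sigma_n\|_p\to0$. This contradicts (3.5).

Applying (3.8) along rays of $P_C$ yields (2.3). Moreover, (3.8) and reflexivity show that the convex set $\{a(\sigma,\cdot)\mid\sigma\in P\}$ is closed in $Y^*$. By the Hahn–Banach theorem, it contains $\lambda L$ if and only if $\lambda L\le\mathcal J$. Now (2.2) gives $\lambda^*=\zeta^*$, with attainment if this value is finite. ∎

## 4. A singular stress field and its mechanisms

In this section and the next, $p>3/2$ and $x_0=0$. Put

$$
\alpha=3/p\in(0,2),\qquad\gamma=\alpha/8,\qquad K=K_{\phi_p},
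$$

so that $N_{\phi_p}=2/(2-\alpha)$. We use $r=|x|$, cylindrical coordinates $(\rho,\vartheta,z)$, and

$$
\delta=\rho^\gamma,\qquad y=\frac z{\rho\delta^2}.
$$

All fields in this section are axisymmetric, and components refer to the frame $(e_\rho,e_\vartheta,e_z)$. In the variables $(\delta,y)$,

$$
\rho\partial_\rho=\gamma\delta\partial_\delta-(1+2\gamma)y\partial_y,\qquad\rho\partial_z=\delta^{-2}\partial_y. \tag{4.1}
$$

On a cusp $\{|y|<\text{const}\}$, we write $f=\mathcal O(\rho^k)$ if every derivative $(\rho\partial_\rho)^i(\rho\delta^2\partial_z)^jf$ is bounded by $C_{ij}\rho^k$. Thus $\partial_\rho$ costs a factor $\rho^{-1}$ and $\partial_z$ a factor $\rho^{-1}\delta^{-2}$. Smooth functions of $(\delta,y)$ are $\mathcal O(1)$.

**Lemma 4.1.** *There are $y_0\in(0,\frac12]$, an arbitrarily small ball $D=B_{r_0}(0)$ and $\tau\in C^\infty(D\setminus\{0\};\mathbb S)$ such that*

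$$
\operatorname{div}\tau=0,\qquad\tau\in\operatorname{int}K,\qquad|\tau|\le Cr^{-\alpha}.
$$

*In the cusp $U=\{0<\rho<r_0/2,\ |y|<y_0\}$ we have $\tau=bI+m\otimes m$, where, with $\bar b(\rho)=\rho^{-\alpha}(1+\delta)$,*

$$
\begin{gathered}
b=\bar b+\mathcal O(\rho^{-\alpha}\delta^4),\qquad m_z=\mathcal O(\rho^{-\alpha/2}\delta^2),\\
(\rho^{\alpha/2}m_\rho)^{\pm1}=\mathcal O(1),\qquad(\rho^{\alpha/2}\delta^{-2}m_\vartheta)^{\pm1}=\mathcal O(1).
\end{gathered} \tag{4.2}
$$

The essential property is that the twist $m_\vartheta$ does not vanish.

*Proof. Step 1: a radial background.* For $0<\beta<2$, the field

$$
\tau^{[\beta]}=r^{-\beta}\Bigl(I+\frac\beta{2-\beta}\,e_r\otimes e_r\Bigr)
$$

is divergence free, and the ratio of its extreme eigenvalues is $2/(2-\beta)$. Hence $\tau^0=\tau^{[\alpha]}+\tau^{[\alpha-\gamma]}$ lies in $K$, with

$$
\operatorname{dist}(\tau^0,\partial K)\ge C^{-1}r^{\gamma-\alpha}. \tag{4.3}
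$$

Since $r^2=\rho^2(1+\delta^4y^2)$, we can write $\tau^0=b_0I+m_0\otimes m_0$ with

$$
b_0=r^{-\alpha}(1+r^\gamma)=\bar b+\mathcal O(\rho^{-\alpha}\delta^4),\qquad m_0=\rho^{-\alpha/2}\,\omega\,(1,0,\delta^2y).
$$

Here $\omega$ is a positive analytic function of $(\delta,\delta^4y^2)$ near $(0,0)$.

*Step 2: twisting in the cusp.* We look for functions $u_i(\delta,y)$ such that

$$
m=\rho^{-\alpha/2}\bigl(\omega+\delta^2u_1,\ \delta^2u_2,\ \delta^2(1+\omega y)\bigr),\qquad b=b_0+\rho^{-\alpha}\delta^4u_3
$$

make $T=bI+m\otimes m-\tau^0$ divergence free. Its components are

$$
\begin{aligned}
\rho^\alpha T_{\rho\rho}&=\delta^2\bigl(2\omega u_1+\delta^2(u_1^2+u_3)\bigr),&\rho^\alpha T_{\rho z}&=\delta^2\omega+\delta^4u_1(1+\omega y),\\
\rho^\alpha T_{\rho\vartheta}&=\delta^2u_2(\omega+\delta^2u_1),&\rho^\alpha T_{\vartheta z}&=\delta^4u_2(1+\omega y),\\
\rho^\alpha T_{\vartheta\vartheta}&=\delta^4(u_2^2+u_3),&\rho^\alpha T_{zz}&=\delta^4(u_3+1+2\omega y).
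\end{aligned}
$$

The equilibrium equations are

$$
\begin{gathered}
\partial_\rho(\rho T_{\rho\rho})+\rho\,\partial_zT_{\rho z}=T_{\vartheta\vartheta},\qquad\partial_\rho(\rho^2T_{\rho\vartheta})+\partial_z(\rho^2T_{\vartheta z})=0,\\
\partial_\rho(\rho T_{\rho z})+\partial_z(\rho T_{zz})=0.
\end{gathered} \tag{4.4}
$$

Divide them by $\rho^{-\alpha}\delta^2$, $\rho^{1-\alpha}\delta^2$ and $\rho^{-\alpha}\delta^2$, respectively. By (4.1), and because $\partial_y\omega$ is divisible by $\delta^4$, they take the form

$$
(I+yA_1)\,\partial_yu=A_2\,\partial_\delta u+A_3,
$$

with $A_1,A_2,A_3$ analytic in $(\delta,y,u)$, including at $\delta=0$. The Cauchy–Kovalevskaya theorem gives an analytic solution near $(\delta,y)=(0,0)$ with $u(\delta,0)=(0,1,0)$. For small $y_0$ and $\rho$, it is defined for $|y|\le2y_0$ and satisfies (4.2).

*Step 3: extension outside the cusp.* Introduce the potentials

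$$
W=\int_0^\rho s^2T_{\vartheta z}(s,0)\,ds-\rho^2\!\int_0^zT_{\rho\vartheta}(\rho,s)\,ds,\qquad Z=\int_0^\rho sT_{zz}(s,0)\,ds-\rho\!\int_0^zT_{\rho z}(\rho,s)\,ds.
$$

By (4.4),

$$
\begin{gathered}
\rho^2(T_{\rho\vartheta},T_{\vartheta z})=(-\partial_zW,\partial_\rho W),\qquad\rho\,(T_{\rho z},T_{zz})=(-\partial_zZ,\partial_\rho Z),\\
T_{\vartheta\vartheta}=\partial_\rho(\rho T_{\rho\rho})-\partial_z^2Z.
\end{gathered} \tag{4.5}
$$

Conversely, (4.5) produces a solution of (4.4) from any triple $(W,Z,T_{\rho\rho})$.

Split $Z=Z_1+Z_2$, where $Z_1=Z(\rho,0)+z\,\partial_zZ(\rho,0)$. The formulas for $T$ give

$$
W=\mathcal O(\rho^{3-\alpha}\delta^4),\qquad Z_2=\mathcal O(\rho^{2-\alpha}\delta^6),\qquad T_{\rho\rho}=\mathcal O(\rho^{-\alpha}\delta^2).
$$

The function $Z_1$ is defined for all $z$. For $|z|\le\rho$, its derivatives of order $j$ are bounded by $C\rho^{2-\alpha-j}\delta^2$.

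Choose $\chi\in C_c^\infty(-2y_0,2y_0)$ equal to one on $[-y_0,y_0]$. Let $T^*$ be the field obtained through (4.5) from

$$
\bigl(\chi(y)W,\ \ \chi(z/\rho)Z_1+\chi(y)Z_2,\ \ \chi(y)T_{\rho\rho}\bigr).
$$

It is divergence free, is supported in $\{|z|\le\rho\}$, equals $T$ for $|y|<y_0$, and satisfies $|T^*|\le Cr^{2\gamma-\alpha}$. By (4.3), $\tau=\tau^0+T^*$ lies in $\operatorname{int}K$ for small $r$. ∎

We take $D\Subset\Omega$ and $r_0\le\epsilon$. Fix a smooth nonincreasing function $\Xi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put

$$
\ell_j=8^{-j-1}r_0,\qquad\xi_\ell(x)=\Xi(r/\ell),\qquad\xi=\xi_{\ell_1}.
$$

A matrix $S\in\mathbb S$ is called a *slip strain* at a point of $U$ if $\operatorname{tr}S=0$ and $m\cdot Sm=0$.

**Lemma 4.2.** *If $r_0$ is small enough, there are fields $v^J\in C_c^\infty(D\setminus\{0\};\mathbb R^3)$, $J\ge2$, with*

$$
\varepsilon(v^J)=\sum_{j=1}^JS_j+R_0-R_J \tag{4.6}
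$$

*and the following properties.*

- *(a) $S_j\in C_c^\infty(U;\mathbb S)$ is a field of slip strains supported in $\{\ell_j\le\rho\le2\ell_{j-1}\}$, and $\sum_j\|S_j\|_1<\infty$.*
- *(b) $R_j$ is bounded, trace free and supported in $\{\ell_j\le r\le3\ell_j\}$, and $\sup_j\|R_j\|_q<\infty$.*
- *(c) On $\operatorname{supp}\nabla\xi$ all $v^J$ coincide, and $\int\tau\nabla\xi\cdot v^J\,dx=2\pi$.*

*Proof.* Let $\nabla^\perp f=\rho^{-1}(-\partial_zf\,e_\rho+\partial_\rho f\,e_z)$ and $m_P=m_\rho e_\rho+m_ze_z$. For axisymmetric functions,

$$
\operatorname{div}(fe_\vartheta)=0,\qquad\operatorname{div}(f_1\nabla^\perp f_2)=\nabla f_1\cdot\nabla^\perp f_2=-\nabla f_2\cdot\nabla^\perp f_1. \tag{4.7}
$$

Choose a smooth $g=g(y)$ equal to $0$ for $y\le-y_0/2$ and to $1$ for $y\ge y_0/2$. By (4.2), $m\cdot\nabla b=m_\rho\bar b'(1+\mathcal O(\delta^4))\neq0$. Define

$$
\psi=-\frac{m\cdot\nabla g}{m\cdot\nabla b}=\mathcal O(\rho^\alpha).
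$$

The vector $\nabla g+\psi\nabla b$ is orthogonal to $m_P$. Consequently there is a scalar $k$ with

$$
\nabla^\perp g+\psi\nabla^\perp b=k\,m_P,\qquad k=\mathcal O(\rho^{\alpha/2-2}\delta^{-2}). \tag{4.8}
$$

Both $\psi$ and $k$ vanish for $|y|\ge y_0/2$, and we extend them by zero.

For a function $\eta(\rho)=\mathcal O(1)$, put $Q=-\eta'/\bar b'=\mathcal O(\rho^\alpha)$ and

$$
v[\eta]=\nabla^\perp\bigl(\eta\psi+Qg\,\chi(z/\rho)\bigr)+v_\vartheta e_\vartheta,\qquad v_\vartheta=\frac{\eta k-m\cdot\nabla^\perp(\eta\psi)-Q\,m\cdot\nabla^\perp g}{m_\vartheta}.
$$

The component $v_\vartheta$ is also extended by zero. The field $v=v[\eta]$ is divergence free, is supported in $\{|z|\le\rho\}$, and depends linearly and locally on $\eta$. In $U$,

$$
m\cdot v=\eta k+\rho^{-1}gQ'm_z,\qquad v=\mathcal O(\rho^{\alpha-2}\delta^{-4}),\qquad|\nabla v|\le C\rho^{\alpha-3}\delta^{-6}. \tag{4.9}
$$

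Since $\operatorname{div}v=0$ and $\operatorname{div}\tau=0$, we have in $U$

$$
m\cdot\varepsilon(v)m=\operatorname{div}(\tau v)=\nabla b\cdot v+\operatorname{div}\bigl((m\cdot v)m_P\bigr).
$$

By (4.7) and (4.8), $\nabla b\cdot\nabla^\perp(\eta\psi)+\operatorname{div}(\eta km_P)=\nabla\eta\cdot\nabla^\perp g$. Using also $\nabla\eta=-Q\nabla\bar b$, we find

$$
m\cdot\varepsilon(v)m=Q\,\nabla(b-\bar b)\cdot\nabla^\perp g+\rho^{-1}gQ'\partial_zb+\operatorname{div}(\rho^{-1}gQ'm_zm_P). \tag{4.10}
$$

Each term on the right is $\mathcal O(\rho^{-3}\delta^2)$ and vanishes outside $\operatorname{supp}\eta'$.

Let $n=m/|m|$, and choose $\tilde\chi\in C_c^\infty(-y_0,y_0)$ equal to one on $[-y_0/2,y_0/2]$. Define

$$
S[\eta]=\tilde\chi(y)\Bigl(\varepsilon(v)-\tfrac12\bigl(n\cdot\varepsilon(v)n\bigr)(3n\otimes n-I)\Bigr),\qquad R[\eta]=\varepsilon(v)-S[\eta].
$$

Then $S[\eta]$ is a field of slip strains and $R[\eta]$ is trace free. Where $\tilde\chi\ne1$, the field $v$ equals either $0$ or $\nabla^\perp(Q\chi(z/\rho))$. Together with (4.10), this shows that

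$$
|R[\eta]|\le C\rho^{\alpha-3},\qquad\operatorname{supp}R[\eta]\subset\{\rho\in\operatorname{supp}\eta',\ |z|\le\rho\}.
$$

The functions $\eta_j=\Xi(\rho/\ell_j)$ are $\mathcal O(1)$ uniformly in $j$. Set

$$
v^J=v[\eta_0-\eta_J],\qquad S_j=S[\eta_{j-1}-\eta_j],\qquad R_j=R[\eta_j].
$$

Then (4.6) holds, and $\|R_j\|_q\le C\ell_j^{\alpha-3+3/q}=C$. By (4.9),

$$
\sum_j\|S_j\|_1\le C\int_U\rho^{\alpha-3}\delta^{-6}\,dx\le C\int_0^{r_0}\rho^{\alpha-1-4\gamma}\,d\rho<\infty.
$$

Finally, $v^J=v[1]$ on $\operatorname{supp}\nabla\xi$. The meridional part of $\tau v[1]$ is $b\nabla^\perp\psi+km_P=\nabla^\perp(g+b\psi)$. The stream function $g+b\psi$ equals $0$ below the cusp and $1$ above it. Hence the outward flux of $\tau v[1]$ through each sphere $\{r=\text{const}\le\ell_0\}$ is $-2\pi$. This gives (c). ∎

## 5. The proof of Theorem 2.2

We use two standard facts.

The first is Coulomb's form of (2.1). If $|\nu|=1$ and $t\perp\nu$, then

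$$
\sigma:\bigl((t+|t|\tan\phi\;\nu)\odot\nu\bigr)\le c|t|. \tag{5.1}
$$

Indeed, the matrix in brackets has the eigenvalues $0$ and $|t|(\sin\phi\pm1)/(2\cos\phi)$.

The second concerns a ball $B$ and a field $f\in C_c^\infty(B;\mathbb R^3)$ orthogonal to the rigid motions. There is $e\in C_c^\infty(B;\mathbb S)$ with

$$
\operatorname{div}e=f,\qquad\|e\|_\infty\le C_B\|f\|_4. \tag{5.2}
$$

To see this, apply the Bogovskii operator [5, Section III.3] twice. It gives $T,V\in C_c^\infty(B)$ with $\partial_jT_{ij}=f_i$, $\partial_kV_{ijk}=T_{ij}-T_{ji}$, $V_{ijk}=-V_{jik}$ and $\|T\|_{W^{1,4}}+\|V\|_{W^{2,4}}\le C\|f\|_4$. Belinfante's formula $e_{ij}=T_{ij}-\frac12\partial_k(V_{ijk}-V_{ikj}-V_{jki})$ then yields (5.2).

**Step 1: decomposition into simple shears.** At a point of $U$, choose unit vectors $\nu_1,\nu_2\perp m$ making the angle $\pi/4$. The map

$$
\nu_1^\perp\times\nu_2^\perp\ni(t_1,t_2)\mapsto t_1\odot\nu_1+t_2\odot\nu_2
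$$

takes values in the four-dimensional space of slip strains. If its value is zero, then $(t_1\cdot x)(\nu_1\cdot x)=-(t_2\cdot x)(\nu_2\cdot x)$ for all $x$. Hence $t_1$ is a multiple of $\nu_2$, and $t_1\perp\nu_1$ forces $t_1=t_2=0$. The map is therefore bijective, and the norm of its inverse is an absolute constant.

By the flow-box theorem, $\nu_1$ and $\nu_2$ are the gradients at this point of local first integrals of $m$. Invertibility, with a uniform bound, persists on a small ball.

Apply a finite partition of unity to each $S_j$. We obtain balls $D_i\Subset U$, $i\ge1$, locally finite in $\mathbb R^3\setminus\{0\}$, functions $\Phi_i\in C^\infty(\overline{D_i})$ without critical points, fields $t_i\in C_c^\infty(D_i;\mathbb R^3)$, and disjoint finite index sets $I_j$. With $\nu_i=\nabla\Phi_i/|\nabla\Phi_i|$, they satisfy

$$
m\cdot\nabla\Phi_i=0,\qquad t_i\cdot\nu_i=0,\qquad S_j=\sum_{i\in I_j}t_i\odot\nu_i,\qquad\sum_i\|t_i\|_1<\infty. \tag{5.3}
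$$

**Step 2: the low friction angle.** Let $w$ be given by Lemma 3.1 for the set $\overline D$ and the angle $\phi_p$. Put

$$
C_0=1+\int(|\tau|+1)\,|\nabla\xi|\,|w|\,dx.
$$

Choose $\phi_0\in C^\infty(\mathbb R^3\setminus\{0\})$ such that

$$
0<\phi_0\le\min\{\epsilon,\phi_p\},\qquad\tan\phi_0\sum_i|t_i|\le C_0^{-1},\qquad\kappa(\phi_0)|R_0|\le C_0^{-1}. \tag{5.4}
$$

Next choose a continuous function $d:D\setminus\{0\}\to(0,1]$ such that, for $e\in\mathbb S$,

$$
|e|\le d(x)\quad\Longrightarrow\quad\tau(x)+e\in K,\ \text{ and also }\ b(x)I+e\in K_{\phi_0(x)}\ \text{ if }x\in U. \tag{5.5}
$$

This is possible because $\tau\in\operatorname{int}K$ and $b$ is bounded below by a positive constant. We also require $\int d\,|\nabla\xi||v^J|\le1/20$. By Lemma 4.2(c), this condition does not depend on $J$.

**Step 3: layers and the modified stress.** Fix $f_i\in C_c^\infty(D_i;[0,1])$ equal to one near $\operatorname{supp}t_i$. Given $\theta_i\in(0,1)$, choose smooth $1$-periodic functions $h_i\ge0$ and $\chi_i\in[0,1]$ with these properties: $h_i$ has mean one, $\chi_i=1$ near $\operatorname{supp}h_i$, and $\operatorname{supp}\chi_i\subset(0,\theta_i)+\mathbb Z$. For frequencies $M_i$, define

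$$
\Sigma_i=\{x\in D_i\mid M_i\Phi_i(x)\in[0,\theta_i]+\mathbb Z\},\qquad\beta=\prod_i\bigl(1-f_i\,\chi_i(M_i\Phi_i)\bigr),\qquad A=(1-\beta)\,m\otimes m,
$$

with $A=0$ outside $U$. Since $\nabla\Phi_i\ne0$, bounded periodic functions of $M_i\Phi_i$ converge weakly-$*$ to their means as $M_i\to\infty$. In particular, for large $M_i$,

$$
|\Sigma_i|\le2\theta_i|D_i|. \tag{5.6}
$$

We have $\operatorname{div}A=(1-\beta)\operatorname{div}(m\otimes m)-(m\cdot\nabla\beta)m$. Because $m\cdot\nabla\Phi_i=0$,

$$
|m\cdot\nabla\beta|\le\sum_i|m\cdot\nabla f_i|.
$$

Thus $A$ and $\operatorname{div}A$ vanish outside $\bigcup_i\Sigma_i$, and they are locally bounded in $D\setminus\{0\}$ *independently of all $\theta_i$ and $M_i$*.

Take a partition of unity $(\varrho_k)$ subordinate to a locally finite cover of $D\setminus\{0\}$ by balls compactly contained in it. Apply (5.2) to each $\operatorname{div}(\varrho_kA)$ and add the results. This gives a smooth symmetric field $e$ on $D\setminus\{0\}$ with $\operatorname{div}e=\operatorname{div}A$.

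The norm $\|\operatorname{div}(\varrho_kA)\|_4$ tends to zero with the finitely many $\theta_i$ that affect it, and each $\theta_i$ affects only finitely many $k$. We can therefore fix the $\theta_i$ so small that, for all frequencies satisfying (5.6),

$$
|e|\le d,\qquad\sum_i|\Sigma_i|\sup_{D_i}\cot\phi_0<\infty,\qquad\int|A||\nabla\xi||v^J|\le\frac1{20}. \tag{5.7}
$$

Define

$$
\tilde\tau=\tau-A+e,\qquad F=\tilde\tau\nabla\xi\in C_c^\infty(\Omega;\mathbb R^3),\qquad L(v)=\int_\Omega F\cdot v\,dx.
$$

The field $\tilde\tau$ is divergence free in $D\setminus\{0\}$ and $|\tilde\tau|\le|\tau|+1$. In $U$ it equals $\beta(\tau+e)+(1-\beta)(bI+e)$. By (5.5),

$$
\tilde\tau\in K\ \text{ in }D\setminus\{0\},\qquad\tilde\tau\in K_{\phi_0}\ \text{ on }\{\beta=0\}. \tag{5.8}
$$

Moreover, $|L(w)|\le C_0$ and $L(v^J)\ge2\pi-1/10$.

**Step 4: concentrating the strain in the layers.** Let $H_i$ be the periodic primitive of $h_i-1$ with $H_i(0)=0$, so that $|H_i|\le1$. Define the Lipschitz fields

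$$
\hat t_i=t_i+|t_i|\tan\phi_0\;\nu_i,\qquad w_i=\frac{H_i(M_i\Phi_i)}{M_i|\nabla\Phi_i|}\,\hat t_i,\qquad\tilde v^J=v^J+\sum_{j\le J}\sum_{i\in I_j}w_i\in Y.
$$

As $M_i\to\infty$, both $w_i$ and $\varepsilon(w_i)-(h_i(M_i\Phi_i)-1)\,\hat t_i\odot\nu_i$ tend to zero uniformly. Fix the $M_i$ so large that (5.6) holds, the latter difference is at most $2^{-i}/C_0$, and

$$
\int h_i(M_i\Phi_i)|t_i|\,dx\le2\|t_i\|_1,\qquad L(\tilde v^J)\ge6\quad\forall J\ge2. \tag{5.9}
$$

In particular, $F\ne0$. From (4.6), (5.3) and (5.4),

$$
\varepsilon(\tilde v^J)=\sum_{j\le J}\sum_{i\in I_j}h_i(M_i\Phi_i)\,\hat t_i\odot\nu_i+R_0-R_J+E_J,\qquad|E_J|\le\frac2{C_0}\mathbf 1_D. \tag{5.10}
$$

**Step 5: the friction field.** The sets

$$
\Omega_0=\{r\ge\ell_0\}\cup\bigcup_i\operatorname{supp}\bigl(h_i(M_i\Phi_i)t_i\bigr),\qquad\Omega_1=\{0<r\le2\ell_1\}\cap\overline{\{\beta>0\}}
$$

are disjoint and relatively closed in $\mathbb R^3\setminus\{0\}$. Choose a smooth $\phi$ on $\mathbb R^3\setminus\{0\}$ with

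$$
\phi_0\le\phi\le\phi_p,\qquad\phi=\phi_0\ \text{ on }\Omega_0,\qquad\phi=\phi_p\ \text{ on }\Omega_1.
$$

It has the bounds required in the theorem. By (5.8) and (5.7),

$$
\tilde\tau\in K_\phi\ \text{ for }0<r\le2\ell_1,\qquad\cot\phi\in L^1(\Omega). \tag{5.11}
$$

**Step 6: $\lambda^*<+\infty$.** Let $\lambda\ge0$ and $\sigma\in P\cap\Lambda_\lambda$. Testing $c\cot\phi\,I-\sigma\in K$ with $w$ and using (5.11), we obtain

$$
\|\sigma\|_{L^1(D)}\le C_0\lambda+C_1, \tag{5.12}
$$

where $C_1$ does not depend on $\sigma$ or $\lambda$.

Now test $\sigma$ with $\tilde v^J$. We have $\phi=\phi_0$ on the supports of the shears in (5.10) and on the support of $R_0$. Apply (5.1) to the shears. Apply (3.2) and (5.4) to the trace-free term $R_0$. With (5.9), this gives

$$
6\lambda\le a(\sigma,\tilde v^J)\le2c\sum_i\|t_i\|_1+\sqrt6\,c\,\|R_0\|_1+\frac3{C_0}\|\sigma\|_{L^1(D)}+\|R_J\|_q\,\|\sigma\|_{L^p(B_{3\ell_J})}.
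$$

The last term tends to zero as $J\to\infty$. By (5.12),

$$
3\lambda\le2c\sum_i\|t_i\|_1+\sqrt6\,c\,\|R_0\|_1+3C_1/C_0<+\infty.
$$

**Step 7: $\zeta^*=+\infty$.** For $\ell\le\ell_1$, the vector $\int\tilde\tau\nabla\xi_\ell$ does not depend on $\ell$ and is $O(\ell^{2-\alpha})$. Hence it is zero. Subtracting the mean of $v$ over $B_{2\ell}$ and using the Poincaré and Hölder inequalities, we get

$$
\Bigl|\int\tilde\tau\nabla\xi_\ell\cdot v\Bigr|\le C\ell^{-\alpha}\|\nabla v\|_{L^1(B_{2\ell})}\le C\|\nabla v\|_{L^q(B_{2\ell})}\qquad\forall v\in Y. \tag{5.13}
$$

Testing $\operatorname{div}\tilde\tau=0$ with $(\xi-\xi_\ell)v$ yields

$$
L(v)=-\int(\xi-\xi_\ell)\,\tilde\tau:\varepsilon(v)+\int\tilde\tau\nabla\xi_\ell\cdot v. \tag{5.14}
$$

Suppose that $\mathcal J(v)<+\infty$. By (5.11), $-\mathbf 1_E\tilde\tau\in P_C$ for every measurable $E\subset B_{2\ell_1}$ at positive distance from the origin. Hence $\tilde\tau:\varepsilon(v)\ge0$ a.e. in $B_{2\ell_1}$. Letting $\ell\to0$ in (5.14) gives $L(v)\le0$. Thus $\zeta^*=+\infty$.

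By (5.13) and (5.14), the field $-\lambda\xi\tilde\tau$ equilibrates $\lambda F$. It satisfies (2.1) for every $\lambda\ge0$ and belongs to $L^{p_1}$ for every $p_1<p$. This proves the last assertion of the theorem. It also shows that $F$ is orthogonal to the rigid motions. By (5.2), $F$ is equilibrated by a bounded stress, and so $\lambda^*>0$. ∎

**Completion of the proof of Theorem 2.1.** The implication 3 ⇒ 4 is trivial. Suppose that $\phi_{\max}\ge\phi_p$. For small $\epsilon$, the field of Theorem 2.2 belongs to $\mathcal F$, so statement 4 fails.

To see that statement 2 fails, take $\phi\in\mathcal F$ equal to $\phi_p$ on $D$, and let $\sigma_\ell=-(\xi-\xi_\ell)\tau^{[\alpha]}\in P_C$. Then $\|\sigma_\ell\|_p\to\infty$ as $\ell\to0$. The norms $\|\sigma_\ell\|_*$ stay bounded by (5.13) and (5.14), applied to $\tau^{[\alpha]}$. ∎

## 6. Consequences

**Corollary 6.1.** *Let (A1) hold, $c>0$ and $\sigma_t\in(0,+\infty]$. For every $\phi_{\max}>0$, however small, there are a friction field $\phi\le\phi_{\max}$ and a smooth volume force with the following properties. The lower bounds given by bounded admissible stresses have a finite supremum, while no Lipschitz velocity gives a finite upper bound.*

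*Proof.* Apply Theorem 2.2 with $p$ so large that $\phi_p\le\phi_{\max}$. ∎

For these bodies, no refinement brings rigorous lower bounds from piecewise polynomial stresses close to upper bounds from conforming finite elements.

**Remark 6.1.** For $p=2$, the regularization method of [12, Theorem 5.1] converges in our example to the finite number $\lambda^*$. Beyond this factor there is no admissible equilibrated stress of finite elastic energy. Yet every conforming discretization of the kinematic problem, with exact integration, has an infinite limit load.

**Remark 6.2.** For $p=2$ and $\sigma_t<+\infty$, the example satisfies every hypothesis of [12, Theorem 2.3] except the inf-sup condition. Indeed, for $\sigma\in P$ the matrix $\tau=\sigma_tI-\sigma\ge0$ satisfies $\tau_{\max}\le N_\phi\tau_{\min}+2c/(1-\sin\phi)$. Truncating its eigenvalues at $N_\phi\tau_{\min}$ shows that $P$ is contained in the sum of $P_C$ and a bounded set.

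**Remark 6.3.** Let $p=2$, $\Gamma_0=\emptyset$ and $s=\sin\phi_{\max}<3/5$. The computation (3.7), carried out with the Newtonian potential on $\mathbb R^3$, gives an inf-sup constant that does not depend on the domain:

$$
\sup_{v\in Y,\ \nabla v\ne0}\frac{a(\sigma,v)}{\|\nabla v\|_2}\ge\frac{3-5s}{3\sqrt{3-2s+3s^2}}\,\|\sigma\|_2\qquad\forall\sigma\in P_C.
$$

Constants of this kind enter the majorants of [9, 12].

## 7. Conclusion

For three-dimensional Mohr–Coulomb bodies with variable friction, and with the stated bound at the support, the inf-sup condition on convex cones marks the exact range in which limit analysis is always free of a duality gap. For square-integrable stresses this range is $\sin\phi_{\max}<3/5$. At its endpoint the gap can already be infinite for a smooth load.

The counterexample uses infinitely many thin layers whose friction angles tend to zero. It makes no assertion about homogeneous bodies or bodies with finitely many strata. We have not determined the largest admissible value of $\phi_\Gamma$.
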